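# A Short Proof of the Clique Bounds on the Throughput of Fixed Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Karnik, Iyer and Rosenberg showed that the max-min throughput of a scheduled wireless network lies between $\kappa/w^*$ and $1/w^*$. Here $w^*$ is the load on the heaviest clique of the extended conflict graph, minimized over routings, and $\kappa>0$ depends only on that graph. One may take $\kappa=1$ for perfect graphs and $\kappa=0.46$ for unit disk graphs. We give a short proof of this theorem, including both constants, the guarantee for min-max routing and the dual formula for the throughput. We assume finitely many links of fixed positive rates and a route for every flow; the conflict sets are arbitrary. The only result quoted is linear programming duality, used once. By working with link prices, we dispense with the parametric optimization in the original proof and with Dilworth's theorem, on which the known proof of the unit disk constant rests.

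**Index Terms**—Capacity, clique constraints, conflict graphs, duality, perfect graphs, unit disk graphs.

## I. INTRODUCTION

Routing and scheduling in a wireless network depend on each other. The routes decide how much air-time each link needs, and interference decides which links can share that time. The central theorem of Karnik, Iyer and Rosenberg [1, Propositions 3.5–3.7] says that the two can nevertheless be separated. If the routes minimize the load on the heaviest clique of the conflict graph, and the schedule is chosen afterwards, then at least a fraction $\kappa$ of the optimal throughput is retained.

The value of the theorem lies largely in its constants, and these are not derived in [1]. A reader who wants a complete proof needs continuity of set-valued maps, the Maximum theorem, linear programming duality, weighted coloring of perfect graphs and Dilworth's theorem. This suggests two questions.

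- Q1. What is needed to pass from the network problem to a statement about graphs?
- Q2. How directly can that statement be proved, with no loss in the constants?

We treat both in the setting of the theorem, where the radio parameters are fixed or drawn from a finite menu. Our approach is to study link prices instead of schedules. Scheduling given loads requires a whole family of independent sets. Against given prices, one needs only a single independent set with high revenue. This has three consequences.

- C1. One linear program yields the existence of optimal solutions, the dual formula of [1], and the reduction of the theorem to a graph inequality. No analysis of how the optimum varies with the routing is needed.
- C2. For unit disk graphs, a longest-chain labeling proves the inequality directly for real weights. No optimal coloring is constructed, and no vertices are duplicated.
- C3. Together with a short classical induction for perfect graphs, which we include, these steps prove the theorem with all its constants from linear programming duality alone.

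Section II compares the argument with earlier ones and identifies what is borrowed. Section III sets out the model and the statements, Section IV concludes, and Section V contains the proofs.

## II. RELATED WORK

Throughput bounds based on the cliques and independent sets of a conflict graph appear in Jain *et al.* [2]. In [1] they are combined with min-max routing and carried over to non-binary conflicts by means of an extended conflict graph, which we use unchanged. The proof in [1] goes through lemmas on correspondences and the Maximum theorem. It then invokes, without proof, the sufficiency of scaled clique constraints [1, eq. (13)]. In comparison, we use none of these lemmas and we prove the sufficiency.

The constant $0.46$ is taken in [1] from Gupta, Musacchio and Walrand [3], who use the imperfection ratio of Gerke and McDiarmid [4]. The best scaling factor for the clique constraints is the reciprocal of this ratio (see [5]). The description of the ratio by a bilinear inequality, and the bound $1+2/\sqrt3<2.155$ for unit disk graphs, are both due to [4]. Thus the statement of our Proposition 3.4 is known.

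The simplest earlier proof of the unit disk bound that we know is that of [4]. A strip of width $\sqrt3/2$ induces the complement of a comparability graph [6], [7]. Loads are represented by duplicating vertices, each strip is colored optimally by Dilworth's theorem [8], and the colorings are averaged over shifts of the strips. A distributed version is given in [9], and the bound is still the one quoted in [10]. We keep the shifted strips, but replace the duplication and the coloring by one longest-chain labeling. This labeling is the weighted form of Mirsky's elementary argument [11]. Longest paths were used to compute independent sets in strips by Matsui [12].

The perfect graph case is due to Lovász [13], Fulkerson [14] and Chvátal [15]. The induction we give is essentially that of Grötschel, Lovász and Schrijver [16, Ch. 9], and we claim no improvement on it. Our simplifications are C1 and C2.

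## III. PROBLEM FORMULATIONS

### A. Assumptions and the Model

Vector inequalities are componentwise. We write $\mathbf 1_S$ for the indicator vector of a set $S$, and $y(S)=\sum_{v\in S}y_v$.

*Links and Flows:* A network has a finite set $\mathcal L$ of directed links $l=(l_o,l_d)$ with data-rates $c_l>0$. Parallel links are allowed, so a finite menu of powers and modulations is modeled by one link per choice. Unusable links are omitted. There is a finite nonempty set of flows $f=(f_s,f_d)$ with $f_s\ne f_d$. The set $\mathcal R_f$ of routes of $f$, i.e., simple directed paths from $f_s$ to $f_d$, is assumed nonempty; otherwise the throughput is zero.

*Conflict Sets:* Each link $l$ has a family $\mathcal D_l$ of nonempty subsets of $\mathcal L\setminus\{l\}$. A set $S\subseteq\mathcal L$ is *independent* if $D\not\subseteq S$ for all $l\in S$ and $D\in\mathcal D_l$. This includes the signal-to-interference model of [1].

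*Scheduling and Routing:* A schedule $\alpha$ is a probability vector on the independent sets. A routing $\phi$ consists of a probability vector $(\phi_f^r)_{r\in\mathcal R_f}$ for each flow. Its *load vector* $x^\phi\neq0$ records the air-time needed per unit of throughput:

$$x^\phi_l=\frac1{c_l}\sum_f\ \sum_{r\in\mathcal R_f:\ l\in r}\phi_f^r .$$

Lowering the rate of a flow preserves feasibility, so all flows may be given the same rate. The max-min problem, called (TOFINITE) in [1], is then to maximize $\lambda\ge0$ subject to

$$\lambda x^\phi\le\sum_S\alpha_S\mathbf 1_S. \tag{1}$$

Let $\lambda^*(\phi)$ be the optimum over $\alpha$ for fixed $\phi$, and let $\lambda^*$ be the optimum over both.

*Extended Conflict Graph:* A *copy* of link $l$ is a choice of one link from each $D\in\mathcal D_l$. We say that the copy *silences* the chosen links. The vertices of the graph $G$ are the copies of all links. Two distinct copies are adjacent if they belong to the same link, or if one silences the link of the other.

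The *extended network* has the copies as its links, each with the endpoints and rate of its original. Its independent sets are those of $G$. If every $D$ is a singleton, each link has one copy and $G$ is the ordinary conflict graph.

**Proposition 3.1** ([1, Proposition 3.7])**:** A feasible solution of (1) in either the original or the extended network can be converted into one in the other with the same $\lambda$.

*Proof:* Given in Section V. $\square$

### B. Formulation I: Routing Perspective

For nonnegative weights $x$ on the vertices of $G$, let

$$W(x)=\max\{x(K):K\text{ a clique of }G\}.$$

Let $\hat\phi$ minimize $W(x^\phi)$ over the routings of the extended network, and let $w^*>0$ be the minimum. In the notation of [1], $w^*=\min_\phi\max_c w_c(\phi)$.

Write $\chi(G)$ for the chromatic number. A graph is *perfect* if every induced subgraph has chromatic number equal to its clique number. It is a *unit disk graph* if its vertices can be placed in the plane so that two are adjacent exactly when their distance is at most $1$.

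**Theorem 3.2:** For any network as in Section III-A, with extended conflict graph $G$,

$$\kappa\lambda^*\ \le\ \frac{\kappa}{w^*}\ \le\ \lambda^*(\hat\phi)\ \le\ \lambda^*\ \le\ \frac1{w^*} \tag{2}$$

in each of the following cases:

- (a) $G$ is arbitrary and $\kappa=1/\chi(G)$;
- (b) $G$ is perfect and $\kappa=1$;
- (c) $G$ is a unit disk graph and $\kappa=2\sqrt3-3=0.464\ldots$

*Proof:* Given in Section V. $\square$

*Remark:* The chain (2) contains Propositions 3.5 and 3.6 of [1], the two constants stated with them, and their extension to arbitrary conflict sets. $\square$

### C. Formulation II: Scheduling Perspective

Let $y_l\ge0$ be a price for air-time on link $l$. A routing then costs $x^\phi\cdot y$ per unit of throughput, and the largest revenue a schedule can earn is

$$R(y)=\max\{y(S):S\text{ independent}\}.$$

**Proposition 3.3:** In the original network, and likewise in the extended one, the optima $\lambda^*(\phi)$ and $\lambda^*$ are attained, and

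$$\lambda^*(\phi)=\min\{R(y):y\ge0,\ x^\phi\cdot y\ge1\}, \tag{3}$$

$$\lambda^*=\min\{R(y):y\ge0,\ x^\phi\cdot y\ge1\text{ for all }\phi\}. \tag{4}$$

*Proof:* Given in Section V. $\square$

*Remark:* Formula (4) is Proposition 3.8 of [1] in different variables. There one minimizes $R(y)$, with $y_l=c_l\nu_l$, over real $\mu$ and nonnegative $\nu,u$ satisfying

$$\sum_fu_f=1,\qquad u_f\le\mu_{f_s,f}-\mu_{f_d,f},\qquad \mu_{l_o,f}-\mu_{l_d,f}\le\nu_l$$

for all $f$ and $l$. To see the equivalence, let $d_f(i)\in[0,\infty]$ be the distance from node $i$ to $f_d$ under link lengths $\nu$. Then $d:=\sum_fd_f(f_s)$ equals $\min_\phi x^\phi\cdot y$. Summing the last constraint along a shortest route gives $u_f\le d_f(f_s)$, so $d\ge1$. Conversely, if $d\ge1$, all the constraints hold with $u_f=d_f(f_s)/d$ and $\mu_{i,f}=\min\{d_f(i),d_f(f_s)\}$. Hence (2) and (4) also give the combined inequality [1, eq. (12)], with equality for perfect $G$. $\square$

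### D. The Underlying Graph Inequality

By (3), the theorem comes down to the following comparison of loads with prices.

**Proposition 3.4:** Let a finite graph $G$ and a constant $\kappa$ be as in case (a), (b) or (c) of Theorem 3.2. For all nonnegative vertex weights $x$ and $y$,

$$\kappa\,(x\cdot y)\le W(x)\,R(y). \tag{5}$$

*Proof:* Given in Section V. $\square$

## IV. CONCLUSION

For networks with finitely many link configurations, the clique bounds of [1] follow from the price formula (3) and the inequality (5). The first answers Q1, and uses only the duality that [1] already needs for its scheduling formulation. The second answers Q2, and its proof quotes no theorem. Since the graph enters the lower bound only through (5), any better constant in (5) for a class of conflict graphs carries over at once to (2).

## V. PROOFS

We use linear programming duality in the following form: if a finite linear program is feasible and bounded, then it and its dual attain their optima, and the two values agree.

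**Proof of Proposition 3.1:** An independent set of $G$ contains at most one copy of each link. The set $S$ of links it represents is independent, because for $l\in S$ each $D\in\mathcal D_l$ has a silenced member, which lies outside $S$. Replacing copies by their links, and summing (1) over the copies of each link, therefore converts an extended solution into an original one.

Conversely, take an original solution. For each independent $S$ and each $l\in S$, choose a copy of $l$ that silences only links outside $S$. These copies are independent in $G$; activate them for time $\alpha_S$. The resulting active times $a_v$ of the copies $v$ of $l$ add up to the active time $a_l$ of $l$. Let traffic crossing $l$ use copy $v$ with probability $a_v/a_l$, or any copy if $a_l=0$. Since $\lambda x_l^\phi\le a_l$, copy $v$ needs air-time at most $a_v$. $\square$

**Proof of Proposition 3.3:** Whether the routing is fixed or free, the available load vectors form the convex hull of finitely many nonzero vectors $x^1,\dots,x^n\ge0$. In the first case $n=1$. In the second, the $x^j$ are the loads of the routings with one route per flow. So (1) is the linear program

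$$\max\Big\{\sum_jt_j:\ \sum_jt_jx^j\le\sum_S\alpha_S\mathbf 1_S,\ \ \sum_S\alpha_S=1,\ \ t,\alpha\ge0\Big\}.$$

It is feasible, with $t=0$, and bounded, since each $x^j$ has a positive entry. Its dual is

$$\min\{z:\ y\ge0,\ \ x^j\cdot y\ge1\text{ for all }j,\ \ y(S)\le z\text{ for all independent }S\},$$

which is (3) in the first case and (4) in the second. $\square$

**Proof of Proposition 3.4:**

*(a) Arbitrary graphs.* Every $x_v$ is at most $W(x)$. Summing over the color classes of an optimal coloring gives $\sum_vy_v\le\chi(G)R(y)$.

*(b) Perfect graphs.* Both sides of (5) are continuous and homogeneous in $x$, so assume that $x$ is integral. We show that, for any integer $k\ge W(x)$, the vector $x$ is a sum of $k$ indicator vectors of independent sets, possibly empty. Taking $k=W(x)$ then gives $x\cdot y\le W(x)R(y)$.

Use induction on $\sum_vx_v$. If all $x_v\le1$, color the subgraph induced by the support of $x$ with $k$ colors, as the definition of perfection allows. Otherwise pick $v$ with $x_v\ge2$. By induction, $x-\mathbf 1_{\{v\}}=\mathbf 1_{S_1}+\dots+\mathbf 1_{S_k}$ with each $S_i$ independent, and we may assume $v\in S_1$. Put

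$$x'=x-\mathbf 1_{S_1}=\mathbf 1_{\{v\}}+\mathbf 1_{S_2}+\dots+\mathbf 1_{S_k}.$$

Every clique $K$ has $x'(K)\le k-1$, by the first expression if $v\in K$ and by the second if $v\notin K$. By induction, $x'$ is a sum of $k-1$ indicator vectors of independent sets. Adding $\mathbf 1_{S_1}$ completes the step.

*(c) Unit disk graphs.* Let $h=\sqrt3/2$, so that $\kappa=h/(1+h)$. Consider the horizontal strips

$$\mathbb R\times\big[\,s+j(1+h),\ s+j(1+h)+h\,\big),\qquad j\in\mathbb Z.$$

For $s$ uniform in $[0,1+h)$, each vertex is covered with probability $\kappa$. Fix $s$ for which the set $U$ of covered vertices satisfies $\sum_{v\in U}x_vy_v\ge\kappa\,(x\cdot y)$.

List $U$ strip by strip, and from left to right within each strip, breaking ties arbitrarily. Write $u\prec v$ if $u$ is listed before $v$ and is not adjacent to it. This relation is transitive. Indeed, suppose $u\prec v\prec w$. If $u$ and $w$ lie in different strips, they are more than $1$ apart vertically. Otherwise all three share a strip, and each of the two steps moves right by more than $\sqrt{1-h^2}=1/2$. In both cases $u\prec w$. In particular, chains of $\prec$ are independent sets.

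For $v\in U$, let $m_v\le R(y)$ be the largest $y$-weight of a chain ending at $v$, and assign to $v$ the interval

$$J_v=(m_v-y_v,\ m_v]\subseteq(0,R(y)].$$

If $u\prec v$, appending $v$ to a heaviest chain ending at $u$ gives $m_u\le m_v-y_v$. Nonadjacent vertices therefore have disjoint intervals, so $K_t=\{v\in U:t\in J_v\}$ is a clique, possibly empty, for every $t$. Since $J_v$ has length $y_v$,

$$\kappa\,(x\cdot y)\le\sum_{v\in U}x_vy_v=\int_0^{R(y)}x(K_t)\,dt\le W(x)R(y).\qquad\square$$

**Proof of Theorem 3.2:** By Proposition 3.1 we may work in the extended network. Fix $\phi$ and put $x=x^\phi$. If $K$ is a clique with $x(K)=W(x)$, then $y=\mathbf 1_K/W(x)$ has $x\cdot y=1$ and $R(y)=1/W(x)$. By (5), every $y\ge0$ with $x\cdot y\ge1$ has $R(y)\ge\kappa/W(x)$. Hence (3) gives

$$\frac{\kappa}{W(x^\phi)}\le\lambda^*(\phi)\le\frac1{W(x^\phi)}.$$

The right inequality, at an optimal routing, gives $\lambda^*\le1/w^*$. The left one, at $\hat\phi$, gives $\kappa/w^*\le\lambda^*(\hat\phi)$. Since $\lambda^*(\hat\phi)\le\lambda^*$ by definition, (2) follows. $\square$
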